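\documentclass[a4paper,USenglish]{lipics-v2021}

\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\adv}{\mathbb{A}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\IIS}{\mathcal{IIS}}
\newcommand{\Gall}{G_{\mathsf{all}}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\errw}{\mathsf{err}_{\mathsf{weak}}}

\nolinenumbers

\title{The Exact Error of Randomized Coordinated Attack}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\ccsdesc[500]{Computing methodologies~Distributed algorithms}
\ccsdesc[500]{Theory of computation~Modal and temporal logics}
\keywords{Randomized coordinated attack, Message adversaries, Iterated knowledge, Iterated immediate snapshot, Tower of Hanoi}
\Copyright{CC-BY 4.0}
\ArticleNo{0}

\begin{document}
\maketitle

\begin{abstract}
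In randomized coordinated attack, $n$ processes with private coins communicate over lossy links for $R$ rounds and then decide whether to attack. The error of a protocol is its worst-case probability of disagreement. Knight, Lehnherr and Rajsbaum recently proved that the optimal error is $1/R$ when arbitrary messages can be lost, and that it is $\Omega(3^{-R})$ in the iterated immediate snapshot model.

Under their validity condition, where a single input $0$ forbids the attack, we determine the optimal error for every message adversary that cannot observe the coins and is allowed to deliver all messages. It is exactly $1/D$, where $D$ is the depth to which it is mutual knowledge, in the failure-free execution, that all inputs are $1$. For iterated immediate snapshots we obtain $2/(3^R-1)$ when $n=2$ and $1/(2^R-1)$ when $n\geq 3$. We also construct oblivious adversaries with optimal error $\Theta(R^{-\gamma})$ for every rational $\gamma\geq 1$, and with optimal error $2/(H_k(R)+1)$, where $H_k(R)$ is the number of moves needed for the Tower of Hanoi with $k\geq 3$ pegs and $R$ disks.

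Lynch's textbook uses a weaker validity condition, where the attack is forbidden only if all inputs are $0$. For this version, with arbitrary message losses, we find the exact optimum for all $n\geq 2$ and $R\geq 1$. Unless $(n,R)=(2,1)$, it lies strictly between the classical bounds $1/(R+1)$ and $1/R$. For two processes it is $1/R-1/(2R^2)$.
\end{abstract}

\section{Introduction}
Coordinated attack~\cite{Gray} asks processes to take a common binary decision by a deadline, although their messages may be lost. No deterministic protocol achieves this when losses are arbitrary. Varghese and Lynch~\cite{VL} therefore let the processes flip coins and disagree with small probability. In the formulation of Knight, Lehnherr and Rajsbaum~\cite{KLR}, each process has a binary input, and the requirements are these.
\begin{description}
\item[Validity:] \hfill
\begin{enumerate}
\item Whenever some input is $0$, everybody decides $0$.
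\item Whenever every input is $1$ and no message is lost, everybody decides $1$.
\end{enumerate}
\item[Randomized Agreement:] For each choice of inputs and losses, the probability that both values are decided is at most $\epsilon$.
\item[Termination:] Decisions are taken at the end of round $R$.
\end{description}
For arbitrary losses, the algorithm of Varghese and Lynch achieves $\epsilon=1/R$, and their lower bound is $1/(R+1)$; see also~\cite[Chapter 8]{Aspnes}. Knight et al.\ raised the lower bound to $1/R$. They also proved a lower bound of $c\,3^{-R}$, for a constant $c$, in the iterated immediate snapshot model ($\IIS$), and pointed out that the algorithm might not be optimal there.

Two questions remain. The first is how the optimal error depends on the communication model. For $\IIS$, the bounds just mentioned are exponentially far apart. The second concerns the version in Lynch's book~\cite[Chapter 5]{Lynch}, which keeps the second part of Validity and relaxes the first.
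\begin{description}
\item[Weak Validity:] \hfill
\begin{enumerate}
\item Whenever every input is $0$, everybody decides $0$.
\item Whenever every input is $1$ and no message is lost, everybody decides $1$.
\end{enumerate}
\end{description}
The book proves the bounds $1/(R+1)$ and $1/R$ for this version. The argument of~\cite{KLR} does not cover it, because that argument starts from an isolated process with input $1$ that is forced to decide $0$.

We address both questions. Throughout, the adversary does not see the coins, and delivering all messages is one of its options. Our results are the following.
\begin{enumerate}
\item Under Validity, the optimal error against any such adversary is exactly $1/D$. Here $D$ is the depth to which, in the failure-free execution, it is mutual knowledge that all inputs are $1$ (Theorem~\ref{thm:main}). The tight bound of~\cite{KLR} is the case $D=R$.
\item Under Validity, the optimal error in $\IIS$ is $2/(3^R-1)$ for two processes and $1/(2^R-1)$ for three or more (Theorem~\ref{thm:iis}). In the second case this improves the lower bound of~\cite{KLR} by a factor exponential in $R$.
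\item Under Validity, fixed oblivious adversaries realize the rate $\Theta(R^{-\gamma})$ for each rational $\gamma\geq1$, as well as stretched exponential rates (Theorem~\ref{thm:rates}). The number of processes depends on the rate.
\item Under Weak Validity and arbitrary losses, the optimal error is $(1-a^{n-1})/R$, where $a$ is a specified root of an explicit polynomial (Theorem~\ref{thm:weak}). For all other adversaries we determine it within a factor $3n$ (Proposition~\ref{prop:weak}).
\end{enumerate}

Section~\ref{sec:model} fixes the models, and Section~\ref{sec:solv} proves the general formula. Section~\ref{sec:appl} presents the other three results, whose proofs are in the Appendix. Section~\ref{sec:concl} lists open problems.

\subsection*{Additional Related Work}
The link between coordinated attack and common knowledge is due to Halpern and Moses~\cite{HM}. Comparing an information level with a random key, and bounding the probability of attack in terms of that level, are ideas of Varghese and Lynch~\cite{VL}. Knight et al.~\cite{KLR} identified these levels with iterated knowledge under arbitrary losses, and wrote the algorithm as a knowledge-based program. Theorem~\ref{thm:main} builds on both papers: we evaluate knowledge relative to the given adversary, and show that the resulting protocol is always optimal. Random thresholds drawn by a common coin are also used in Byzantine agreement~\cite{FLL}.

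The bases $3$ and $2$ in Theorem~\ref{thm:iis} are familiar from deterministic approximate agreement, in $\IIS$~\cite{HS} and in non-split networks~\cite{CFN,FNS}. Our proof adapts the averaging rules of Charron-Bost, F\"ugger and Nowak~\cite{CFN}, and uses graphs with one deaf process as F\"ugger, Nowak and Schwarz do~\cite{FNS}.

Deterministic consensus under oblivious adversaries was characterized by Coulouma, Godard and Peters~\cite{CGP}, and its time complexity was studied by Winkler et al.~\cite{WPRSS}. From these works we take the observation that a group which hears no outsider preserves an indistinguishability.

Graham and Yao~\cite{GY} computed an exact agreement probability for three processes of which one is Byzantine. Fraigniaud, Patt-Shamir and Rajsbaum~\cite{FPR1,FPR2} study the error of agreement when losses are random. Here losses are chosen in the worst case.

\section{Operational and logical models}\label{sec:model}
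We work in the model of~\cite{KLR}, except that the adversary need not be oblivious. We write $[k]:=\{1,\dots,k\}$, and $N=\{p_1,\dots,p_n\}$ is the set of processes. We always assume $n\geq2$ and $R\geq1$.

\subsection{Operational model}
\noindent\textbf{Adversary.} A \emph{communication graph} is a directed graph on $N$ with all loops. In a round with graph $G$, process $p$ receives the messages of its in-neighbors $\inn_p(G)$. Let $\Gall$ be the complete graph, and let $G^*$ consist of $R$ copies of $\Gall$. An \emph{adversary} $\adv$ is any set of sequences of $R$ communication graphs with $G^*\in\adv$. It is \emph{oblivious} if $\adv=\CG^R$ for a set $\CG$ of graphs, and \emph{unrestricted} if it contains all sequences.

\medskip\noindent\textbf{Scenarios and views.} A \emph{scenario} is a pair $w=(I,G)$ with $I:N\to\{0,1\}$ and $G=(G_r)_{r\in[R]}\in\adv$. It is an \emph{all-one} scenario if every input is $1$. The all-one scenario with sequence $G^*$ is denoted $w^*$. The \emph{views} of $p$ are
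\[
v_p(w,0):=(p,I(p)),\qquad v_p(w,r):=\bigl(p,\{v_q(w,r-1)\mid q\in\inn_p(G_r)\}\bigr).
\]
We put $v_p(w):=v_p(w,R)$, and views are taken after round $R$ unless we say otherwise. Because of the loops, a view determines the earlier views and in-neighborhoods of its owner. Process $p$ \emph{has heard of} $q$ if $v_q(w,0)$ is nested in its view. A view is \emph{incomplete} if its owner has not heard of some process, and \emph{perfect} if it occurs in $w^*$.

\medskip\noindent\textbf{Protocols.} Before sending in a round, each process samples an independent private coin with an arbitrary finitely supported distribution. It then sends its whole local state, which is its view annotated with the coins that have reached it. Decisions are functions of the final local states. The scenario is chosen independently of the coins. Since a view determines which coins have reached its owner, the probability $\pi(v)$ that the owner decides $1$ depends only on the view $v$.

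The \emph{error} of a protocol is the maximum, over all scenarios, of the probability of disagreement. We write $\err(\adv)$ for the infimum of the error under Validity, and $\errw(\adv)$ for the infimum under Weak Validity.

\medskip\noindent\textbf{View graph.} The vertices of the \emph{view graph} are the views. Two views are adjacent if they occur in a common scenario. The following standard fact underlies the lower bounds of~\cite{VL,KLR}.

\begin{lemma}\label{lem:lip}
If a protocol has error at most $\epsilon$, and the views $v,v'$ are joined by a path of length $d$, then $|\pi(v)-\pi(v')|\leq d\epsilon$.
\end{lemma}
\begin{proof}
Let $v,v'$ occur in one scenario. The events that their owners decide $1$ differ only when there is disagreement, so $|\pi(v)-\pi(v')|\leq\epsilon$. Sum along the path.
\end{proof}

\subsection{Logical model}
\noindent\textbf{Knowledge.} Our worlds are the scenarios of $\adv$, and $w\sim_p w'$ means $v_p(w)=v_p(w')$. The atom $i_p$ says that $I(p)=1$, and $\phi:=\bigwedge_p i_p$. As usual, $w\models K_p\psi$ if $\psi$ holds in every $w'\sim_p w$. Further, $E\psi:=\bigwedge_pK_p\psi$, and $E^k$ is the $k$-fold iterate of $E$. Coins can be left out of the worlds because our formulas mention only inputs. A \emph{chain} of length $d$ is a sequence of scenarios $w_0,\dots,w_d$ in which each consecutive pair is related by some $\sim_p$. Thus $w\models E^k\psi$ if and only if $\psi$ holds at the end of every chain of length at most $k$ from $w$.

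\medskip\noindent\textbf{Levels.} Let $Z$ be the set of views that occur in a scenario with an input $0$. A view lies in $Z$ exactly if it contains an input $0$ or is incomplete, since the input of an unheard process can be changed without changing the view.

\begin{definition}
The \emph{level} $\lambda(v)\in\{0,1,\dots,\infty\}$ of a view $v$ is its distance from $Z$ in the view graph. The \emph{depth} of the adversary is $D(\adv):=\sup\{k\mid w^*\models E^k\phi\}$.
\end{definition}

\begin{lemma}\label{lem:depth}
For every adversary, with $D=D(\adv)$:
\begin{enumerate}
\item For $k\geq1$, we have $\lambda(v_p(w))\geq k$ if and only if $w\models K_pE^{k-1}\phi$.
\item $D$ is the minimum level of a perfect view.
\item $D$ is the least length of a chain of all-one scenarios from $w^*$ to a scenario with an incomplete view, and $D=\infty$ if there is no such chain.
\item $D\geq R$.
\end{enumerate}
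\end{lemma}
\begin{proof}
(1) For $k=1$ this is the definition of $Z$. A view has level at least $k+1$ exactly if it and all its neighbors have level at least $k$. For $v_p(w)$, these are the views $v_q(w')$ with $q\in N$ and $w'\sim_pw$. By induction, the condition says that every $w'\sim_pw$ satisfies $E^k\phi$.

(2) Apply (1) to every process in $w^*$.

(3) We have $w^*\models E^k\phi$ exactly if no chain of length less than $k$ leads from $w^*$ to a scenario violating $E\phi$. So $D$ is the least length of a chain to such a scenario. On a shortest one, every scenario but the last satisfies $E\phi$, hence all are all-one. Finally, an all-one scenario violates $E\phi$ exactly if it has an incomplete view.

(4) Suppose that $w$ begins with $t\geq1$ complete graphs and that $w\sim_pw'$. The view $v_p(w,t)$ contains the views of all processes after round $t-1$, so $w'$ begins with $t-1$ complete graphs. Hence every scenario within $R-1$ steps of $w^*$ begins with $\Gall$ and has no incomplete view.
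\end{proof}

\section{Task solvability}\label{sec:solv}
Lemma~\ref{lem:lip} limits the probability of attack at a view $v$ to $\epsilon\lambda(v)$. Algorithm~\ref{alg:main} meets this limit at all views at once. It needs no shared coin, because a process of positive level has heard of $p_1$ and therefore holds the key.

\begin{algorithm}[h]
\caption{The program of process $p$, with parameter $\epsilon\in(0,1]$. Knowledge is evaluated over the scenarios of $\adv$.}
\label{alg:main}
\begin{algorithmic}[1]
\If{$p=p_1$}
\State before sending in round $1$, draw an integer $\kappa\geq1$ with $\prob[\kappa\leq k]=\min\{1,k\epsilon\}$
\EndIf
\State exchange local states for $R$ rounds
\If{$p$ has learned $\kappa$ and $K_pE^{\kappa-1}\phi$ holds}
\State \textbf{decide} $1$
\Else
\State \textbf{decide} $0$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every adversary $\adv$, with the convention $1/\infty=0$,
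\[
\err(\adv)=\frac1{D(\adv)},
\]
and this value is attained. Moreover, let $\epsilon\in(0,1]$. Every protocol that has error at most $\epsilon$ and satisfies the first part of Validity has $\pi(v)\leq\min\{1,\epsilon\lambda(v)\}$ for all views $v$. Algorithm~\ref{alg:main} is such a protocol, and it achieves equality for all $v$.
\end{theorem}
\begin{proof}
The first part of Validity forces $\pi=0$ on $Z$, so Lemma~\ref{lem:lip} gives the bound on $\pi(v)$.

Consider Algorithm~\ref{alg:main}. A view of level at least $\kappa\geq1$ is not incomplete, so its owner has learned $\kappa$. By Lemma~\ref{lem:depth}(1), a process with view $v$ therefore decides $1$ exactly if $\lambda(v)\geq\kappa$. This gives $\pi(v)=\min\{1,\epsilon\lambda(v)\}$ and the first part of Validity. The views of one scenario are pairwise adjacent. Hence their levels are all infinite, or all lie in a set $\{j,j+1\}$ that depends only on the scenario. Disagreement requires the latter case and $\kappa=j+1$, which has probability at most $\epsilon$.

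Let $D=D(\adv)$ be finite. By Lemma~\ref{lem:depth}(2), the algorithm with $\epsilon=1/D$ has $\pi=1$ on the perfect views, which is the second part of Validity. Conversely, some perfect view has level $D$, so Lemma~\ref{lem:lip} gives $1\leq D\epsilon$ for every valid protocol of error $\epsilon$. If $D=\infty$, then deciding $1$ exactly at the views of infinite level is valid and has error $0$.
\end{proof}

\begin{example}\label{ex:all}
Let $\adv$ be unrestricted. For $0\leq t\leq R$, let $\cut_{p,t}$ be the view of $p$ in the all-one scenario where rounds $1,\dots,t$ are complete and later graphs have only loops. For $p\neq q$ and $t<R$, the views $\cut_{p,t}$ and $\cut_{q,t+1}$ are adjacent: they occur together if, in addition, the messages addressed to $q$ in round $t+1$ are delivered. Alternating between two processes gives a path of length $R$ from $\cut_{p,0}\in Z$ to a perfect view. With Lemma~\ref{lem:depth}(4) we get $D=R$, which recovers the tight bound of~\cite{KLR}.
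\end{example}

\section{Applications}\label{sec:appl}
Theorem~\ref{thm:main} turns the search for an optimal protocol into a shortest path problem. We solve this problem for $\IIS$, and then design adversaries whose depth grows at prescribed rates. Finally we turn to Weak Validity, where distances alone no longer give the exact answer.

\subsection{Iterated immediate snapshots}
A round of $\IIS$ is given by an ordered partition of $N$, and each process hears its own block and all earlier blocks. These graphs are \emph{non-split}: any two processes have a common in-neighbor. They include $\Gall$ and, for each $p$, the graph $S_p$ in which $p$ hears only itself while the others hear everybody. We need no other property of the model.

\begin{theorem}\label{thm:iis}
Let $\CG$ be a set of non-split graphs that contains $\Gall$ and every $S_p$, such as the set of graphs of $\IIS$. Then
\[
\err(\CG^R)=\frac{2}{3^R-1}\quad\text{if } n=2,\qquad\qquad \err(\CG^R)=\frac1{2^R-1}\quad\text{if } n\geq3.
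\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

One more round replaces each edge of the view graph by a path of length $3$ if $n=2$. A third process shortens this path to length $2$, because it cannot tell which of the other two was deaf. One further edge is then needed to reach a perfect view, so the depth follows the recurrence $D\mapsto3D+1$ or $D\mapsto2D+1$. By comparison, the algorithm of~\cite{VL} errs with probability $1/R$ already when one process is deaf in the last round. It is thus not optimal in $\IIS$ for any $R\geq2$.

\subsection{Intermediate rates}
So far the depth has been linear or exponential in $R$. Many other rates occur, even for a fixed set of graphs. Let $H_k(R)$ be the least number of moves that transfers a tower of $R$ disks to another peg in the Tower of Hanoi with $k$ pegs.

\begin{theorem}\label{thm:rates}
In each case below there are a number $n$ and a set $\CG\ni\Gall$ of graphs on $n$ processes, both independent of $R$, with the stated property.
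\begin{enumerate}
\item For any given rational $\gamma\geq1$: $\err(\CG^R)=\Theta(R^{-\gamma})$.
\item For any given integer $k\geq3$: $\err(\CG^R)=2/(H_k(R)+1)$ for all $R\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Bousch~\cite{Bousch} proved that $H_4(R)=1+(j+t)2^j$, where $R-1=\binom{j+1}2+t$ and $0\leq t\leq j$; see~\cite{Grosu} for this form. So for $k=4$ the optimal error is $\Theta(R^{-1/2}\,2^{-\sqrt{2R}})$. For every fixed $k$, Chen and Shen~\cite{CS} proved $\log_2H_k(R)=(1+o(1))((k-2)!\,R)^{1/(k-2)}$, so the optimal error is $2^{-\Theta(R^{1/(k-2)})}$.

The connection arises as follows. To hide a change in round $i$ from a group of processes, the later rounds must isolate that group. In the same way, a disk can move only when the smaller disks are out of its way. The next definition captures both constraints.

\begin{definition}\label{def:puzzle}
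A \emph{puzzle} has a finite alphabet $\Sigma$, a start letter $s\in\Sigma$, and a nonempty set of rules. A \emph{rule} is a pair $(C,T)$ of subsets of $\Sigma$ such that $s\notin T$, and either $C\subseteq T$ or $C\cap T=\emptyset$. A \emph{move} by this rule takes $u\in\Sigma^m$ to $u'\in\Sigma^m$ provided that, for every position $i$,
\[
u_i\neq u'_i\quad\Longrightarrow\quad u_i,u'_i\in C\ \text{ and }\ u_j\in T\text{ for all }j>i.
\]
A \emph{play} is a sequence of moves. We write $L(m)$ for the least length of a play from $s^m$ that changes the first letter, with $L(m)=\infty$ if there is none.
\end{definition}

\begin{lemma}\label{lem:sim}
For every puzzle there is a set $\CG\ni\Gall$ of $|\Sigma|$ communication graphs such that $D(\CG^R)=L(R)$ for all $R\geq1$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

The Tower of Hanoi is such a puzzle, up to a marker for the disks that have not yet moved. For the polynomial rates, we give two operations on puzzles that turn an exponent $\gamma$ into $\gamma+1$ and into $2-1/\gamma$. Starting from $1$, they generate every rational $\gamma\geq1$.

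\subsection{Weak validity}
Under Weak Validity, an isolated process with input $1$ may attack with some probability $a$. Isolated processes act independently, so $n$ of them disagree with probability
\[
g(a):=1-a^n-(1-a)^n.
\]
The function $g$ is strictly increasing on $[0,\frac12]$. Hence $R\,g(a)+a^{n-1}$ increases strictly on this interval, from $0$ to $R(1-2^{1-n})+2^{1-n}\geq1$.

\begin{theorem}\label{thm:weak}
Let $\adv$ be the unrestricted adversary, and let $a$ be the unique solution in $(0,\frac12]$ of
\begin{equation}\label{eq:root}
R\,g(a)+a^{n-1}=1.
\end{equation}
Then
\[
\errw(\adv)=g(a)=\frac{1-a^{n-1}}R,
\]
and this value is attained. It is smaller than $1/R$, and it is larger than $1/(R+1)$ unless $(n,R)=(2,1)$. For $n=2$ it equals $1/R-1/(2R^2)$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Equation~\eqref{eq:root} comes from the path in Example~\ref{ex:all}. In its first scenario $n-1$ processes are isolated, and they all attack with probability $a^{n-1}$. From there, the probability of attack must rise to $1$ in $R$ steps, each no larger than the error.

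\begin{remark}
The theorem depends on the coins being private. Suppose that a key $\kappa$, uniform in $\{0,\dots,R\}$, were known to everybody at the start. Deciding $1$ exactly at the views that contain no input $0$ and have level at least $\kappa$ would then give error $1/(R+1)$. So Lemma~\ref{lem:lip}, which also holds for shared coins, cannot by itself prove Theorem~\ref{thm:weak}.
\end{remark}

For general adversaries, the order of magnitude is governed by the input that is known most deeply.

\begin{proposition}\label{prop:weak}
For an adversary $\adv$, let $D^+:=\max_{q\in N}\sup\{k\mid w^*\models E^ki_q\}$. Then
\[
\frac1{3nD^+}\leq\errw(\adv)\leq\frac1{D^+}.
\]
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under Validity, the optimal error of coordinated attack is the reciprocal of the depth of knowledge in the failure-free execution. This gives the exact error in $\IIS$, and it shows that oblivious adversaries produce polynomial, stretched exponential and exponential rates. Under Weak Validity and arbitrary losses, the exact error also reflects the independence of private coins.

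We leave two problems open. One is to find the exact value of $\errw$ for restricted adversaries, including $\IIS$, where Proposition~\ref{prop:weak} loses a factor $3n$. The other is to describe all possible growth rates of $D(\CG^R)$, and to decide from $\CG$ which one occurs.

\appendix

\section{Proofs for Section~\ref{sec:appl}}

\subsection*{Theorem~\ref{thm:iis}}
\begin{proof}
Let $\beta:=3$ if $n=2$, and $\beta:=2$ otherwise. Put $c_0:=0$ and $c_r:=\beta c_{r-1}+1$, so that $c_R=(\beta^R-1)/(\beta-1)$. By Theorem~\ref{thm:main}, it suffices to show $D=c_R$. Let $\Gamma_r$ be the graph of the views after round $r$ in all-one scenarios, where two views are adjacent if they occur in a common all-one scenario. The views in $\Gamma_0$ are both incomplete and perfect. We write $wG$ for a scenario $w$ of $r-1$ rounds followed by a round with graph $G$.

\medskip\noindent\textbf{Upper bound on $D$.} We show by induction that $\Gamma_r$ has a path of length at most $c_r$ from an incomplete view to a perfect one. This is trivial for $r=0$. For a view $v$ of $p$ in $\Gamma_{r-1}$, let $\hat v:=(p,\{v\})$ be the view of $p$ after a further round with graph $S_p$. If $v$ is incomplete, so is $\hat v$. If $v$ is perfect, then $\hat v$ is adjacent to a perfect view, namely that of any other process after $r-1$ complete rounds followed by $S_p$.

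It remains to show that if $v,v'$ are the views of distinct processes $p,q$ in $w$, then $\hat v$ and $\hat v'$ are at distance at most $\beta$. If $n\geq3$, a third process has the same view in $wS_p$ and in $wS_q$, and this view is adjacent to both. If $n=2$, we use the path
\[
\hat v,\qquad v_q(wS_p,r)=v_q(w\Gall,r),\qquad v_p(w\Gall,r)=v_p(wS_q,r),\qquad\hat v'.
\]
Lemma~\ref{lem:depth}(2) now gives $D\leq c_R$.

\medskip\noindent\textbf{Lower bound on $D$.} We define an integer function $f_r$ on $\Gamma_r$, starting from $f_0:=0$. To obtain $f_r(v)$, consider the values of $f_{r-1}$ on the views that the owner of $v$ receives in round $r$, including its own.
\begin{itemize}
\item If $n\geq3$, take the smallest value plus the largest value.
\item If $n=2$ and the owner's value is $x$, take $3x$ if it hears only itself, and $x+2y$ if it receives the value $y$ from the other process.
\end{itemize}
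In both cases, add $1$ if $v$ is perfect.

An incomplete view is built from incomplete views, and a perfect view from perfect views. By induction, $f_r=0$ on incomplete views and $f_r=c_r$ on perfect views. We claim that the values of $f_r$ in one scenario differ by at most $1$. Assume this for $r-1$, and distinguish three cases.
\begin{itemize}
\item Some view after round $r$ is perfect. Then all views after round $r-1$ are perfect, and the new values lie in $\{\beta c_{r-1},\beta c_{r-1}+1\}$.
\item No view after round $r$ is perfect, and $n\geq3$. The old values lie in a set $\{x,x+1\}$, so the new ones lie in $\{2x,2x+1,2x+2\}$. A process with value $2x$ received only $x$, and one with value $2x+2$ received only $x+1$. A non-split graph does not allow both.
\item No view after round $r$ is perfect, and $n=2$. The old values $(x,y)$ become $(3x,y+2x)$, $(x+2y,y+2x)$ or $(x+2y,3y)$. In each pair the absolute difference is $|x-y|\leq1$.
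\end{itemize}
A view without an input $0$ occurs in an all-one scenario, so it belongs to $\Gamma_R$. Extend $f_R$ by $0$ to the other views. Then $f_R$ vanishes on $Z$, and in particular on all views of a scenario with an input $0$. Thus $f_R$ changes by at most $1$ along every edge of the view graph. It follows that $\lambda\geq f_R$, and so $D\geq c_R$.
\end{proof}

\subsection*{Lemma~\ref{lem:sim}}
We first record some consequences of Definition~\ref{def:puzzle}. In a move by $(C,T)$, we have $u_j\in T$ if and only if $u'_j\in T$, so moves are reversible. If $C\cap T=\emptyset$, a move changes at most one position. A move remains a move if we add a common prefix to both words, or restrict both to an interval of positions.

Consider a play from $s^m$ that changes the first letter, and let $\tau_i$ be the number of the first move that changes position $i$. Since $s\notin T$ for every rule,
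\begin{equation}\label{eq:tau}
\tau_m<\tau_{m-1}<\dots<\tau_1,\quad\text{and the word after move $\tau_1$ contains no $s$.}
\end{equation}

\begin{proof}
Add a further rule $\rho_0:=(\emptyset,\Sigma\setminus\{s\})$. Its moves change nothing, so $L$ is unaffected. Let $h:=|\Sigma|$. For each rule $\rho=(C,T)$, create a \emph{team} of $h$ processes with a fixed cyclic order. There are at least two teams. Choose $c_\rho:\Sigma\to[h]$ such that $c_\rho(s)=h$, and such that $c_\rho(x)=c_\rho(y)$ exactly if $x=y$ or $x,y\in C$.

For $x\in\Sigma$, define the graph $G^x$ as follows. A process $p$ in the team of $\rho=(C,T)$ hears the $c_\rho(x)$ consecutive members of its team that start with $p$. It hears all processes outside its team if $x\notin T$, and none of them if $x\in T$. Then $G^s=\Gall$. Since $C$ lies inside or outside $T$,
\begin{equation}\label{eq:in}
\inn_p(G^x)=\inn_p(G^y)\quad\text{if and only if}\quad x=y\ \text{ or }\ x,y\in C.
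\end{equation}
In particular, the members of the team of $\rho_0$ distinguish all letters. Put $\CG:=\{G^x\mid x\in\Sigma\}$, and identify the all-one scenarios with the words in $\Sigma^R$. We claim that, for $p$ in the team of $\rho=(C,T)$, we have $u\sim_pu'$ exactly if $u\to u'$ is a move by $\rho$.

Suppose that $u\sim_pu'$ and $u_i\neq u'_i$. By~\eqref{eq:in}, $u_i,u'_i\in C$, and so $\rho\neq\rho_0$. A member of the team of $\rho_0$ has different views in $u$ and $u'$ from the end of round $i$ on. If $u_j\notin T$ for some $j>i$, then $p$ receives the view of this member in round $j$ of $u$, which contradicts $u\sim_pu'$. Hence $u\to u'$ is a move.

Conversely, let $u\to u'$ be a move by $\rho$, and let $i$ be the first position where the words differ. All views agree after round $i-1$. By~\eqref{eq:in}, each member of the team of $\rho$ has the same in-neighbors in both scenarios in every round. So the views of this team agree after round $i$. In later rounds its members hear only each other, and their views continue to agree. This proves the claim.

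Chains of all-one scenarios from $w^*$ are therefore the plays from $s^R$. A word that begins with $s$ has no incomplete view, so $D\geq L(R)$ by Lemma~\ref{lem:depth}(3). In a word without $s$, the team of $\rho_0$ never hears an outsider, and its views are incomplete. By~\eqref{eq:tau}, this gives $D\leq L(R)$.
\end{proof}

\subsection*{Theorem~\ref{thm:rates}}
Say that a puzzle has \emph{exponent} $\gamma$ if $L(m)=\Omega(m^\gamma)$ and, for some \emph{end letter} $e\neq s$, there are plays of length $O(m^\gamma)$ from $s^m$ to $e^m$. In this case $L(m)=\Theta(m^\gamma)$. In the next two proofs, $\Sigma$, $s$, $e$ and $L$ refer to the given puzzle, and $\tau_i$ refers to a play of the new puzzle that changes the first letter.

\begin{lemma}\label{lem:plus}
If some puzzle has exponent $\gamma\geq1$, then some puzzle has exponent $\gamma+1$.
\end{lemma}
\begin{proof}
Add letters $s'$ and $c$, and the rules $(\{s',c\},\{s\})$ and $(\{c,s\},\{e\})$. The new start letter is $s'$, and the new end letter is $s$.

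Writing $\leadsto$ for a sequence of moves by old rules, we have the play
\[
s's^r\to c\,s^r\leadsto c\,e^r\to s\,e^r\leadsto s\,s^r
\]
of length $O(1+r^\gamma)$. Using it for $r=0,\dots,m-1$ takes $(s')^m$ to $s^m$ in $O(m^{\gamma+1})$ moves.

For the lower bound, let $2\leq i<m$ and $r:=m-i$. Only the first new rule can change $s'$. So the word ends in $c\,s^r$ after move $\tau_i$, and position $i$ holds $s$ just before move $\tau_{i-1}$. In between, position $i$ leaves the set $\{s',c\}$. This requires the second new rule, and at that moment the word ends in $e^r$. Thus the last $r$ positions pass from $s^r$ to $e^r$ within $\tau_{i-1}-\tau_i$ moves.

Now replace $s'$ and $c$ by $s$ throughout. Moves by new rules then change nothing, and moves by old rules remain legal. Hence $\tau_{i-1}-\tau_i\geq L(r)$. Summing over $i$ gives $\tau_1=\Omega(m^{\gamma+1})$.
\end{proof}

\begin{lemma}\label{lem:inv}
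If some puzzle has exponent $\gamma>1$, then some puzzle has exponent $2-1/\gamma$.
\end{lemma}
\begin{proof}
Add letters $x,y,z$. Replace each rule $(C,T)$ by $(C,T\cup\{x\})$, and call these rules \emph{old}. Add the rules
\[
\rho_1:=(\{e,x,z\},\{y\})\qquad\text{and}\qquad\rho_2:=(\{y,z\},\{y,z\}).
\]
The start letter remains $s$, and the new end letter is $x$. For words of length $m$, let $b:=\lceil m^{1/\gamma}\rceil$.

\medskip\noindent\textbf{Upper bound.} For $c\in\{e,x\}$ and $t\geq 0$, we have the two moves $c\,y^t\to z\,y^t\to y^{t+1}$. So any word in $\{e,x\}^t$ can be turned into $y^t$ in $2t$ moves, and conversely. For $b'\leq b$ and $b'+r\leq m$, we can therefore pass through
\[
s^{b'}x^r,\qquad e^{b'}x^r,\qquad y^{b'+r},\qquad x^{b'+r}
\]
in $O(b^\gamma)+4m=O(m)$ moves, using old rules for the first stage. After $\lceil m/b\rceil$ such phases, $s^m$ has become $x^m$. The total is $O(m^{2-1/\gamma})$.

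\medskip\noindent\textbf{Lower bound.} Consider a block of positions $i+1,\dots,i+b$ with $i+b\leq m/2$. Call the $r\geq m/2$ positions after it the \emph{tail}. The \emph{period} of the block consists of the moves numbered $\tau_{i+b}$ to $\tau_{i+1}$. By~\eqref{eq:tau}, the block reads $s^b$ when its period starts, and disjoint blocks have disjoint periods. We show that each period has $\Omega(m)$ moves.

Suppose that only old rules alter the block during its period. Then its letters stay in $\Sigma$, and it undergoes a play of the given puzzle that changes its first letter. So the period has at least $L(b)=\Omega(m)$ moves.

Otherwise, consider the first move of the period that alters the block by a new rule. Until then the block has only letters of $\Sigma$, so the rule is $\rho_1$, and the tail reads $y^r$. On the other hand, move $\tau_{i+b}$ replaces an $s$, so it uses an old rule, and at that time the tail contains neither $y$ nor $z$. The number of tail positions with a letter in $\{y,z\}$ is preserved by the old rules and by $\rho_2$, and a move by $\rho_1$ changes it by at most one. So the period has at least $r\geq m/2$ moves.

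There are $\lfloor m/(2b)\rfloor=\Omega(m^{1-1/\gamma})$ disjoint blocks, and thus $\tau_1=\Omega(m^{2-1/\gamma})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:sim}, it suffices to find puzzles with $L(m)=\Theta(m^\gamma)$ and with $L(m)=(H_k(m)+1)/2$.

\medskip\noindent\textbf{Polynomial rates.} The puzzle on $\{s,y,z\}$ with rules $(\{s,z\},\{y\})$ and $(\{y,z\},\{y,z\})$ has exponent $1$. Indeed, the moves $s\,y^t\to z\,y^t\to y^{t+1}$ take $s^m$ to $y^m$ in $2m$ steps, and $L(m)\geq m$ by~\eqref{eq:tau}. Lemma~\ref{lem:plus} then gives all positive integers.

We continue by induction on the denominator of $\gamma$. By Lemma~\ref{lem:plus}, we may assume $1<\gamma<2$. Write $\gamma=j/l$ in lowest terms, and put $\gamma':=l/(2l-j)$. Since $0<2l-j<l$, the number $\gamma'$ exceeds $1$ and has a smaller denominator. As $\gamma=2-1/\gamma'$, Lemma~\ref{lem:inv} completes the induction.

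\medskip\noindent\textbf{Tower of Hanoi.} Start with $m$ disks on peg $1$, and let $M$ be the least number of Hanoi moves up to and including a move of the largest disk. We recall the standard identity $H_k(m)=2M-1$. If move $M$ takes the largest disk to peg $j$, then undoing the first $M-1$ moves with pegs $1$ and $j$ exchanged completes a transfer. Conversely, a transfer has at least $M-1$ moves before the first move of the largest disk. By time reversal, it also has at least $M-1$ after the last one.

Let $\Sigma:=[k]\cup\{s\}$. For each pair $P$ of pegs, take the rule $(C,[k]\setminus P)$, where $C:=P\cup\{s\}$ if $1\in P$, and $C:=P$ otherwise. Position $i$ of a word records the peg of the $i$-th largest disk. We show that $L(m)=M$.

Given a sequence of Hanoi moves, write $s$ for each disk that has not yet moved. When a disk moves between the pegs of $P$, all smaller disks lie outside $P$. They have also all moved, since they started on top of it. So we obtain a play, and $L(m)\leq M$.

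Conversely, take a shortest play that changes the first letter, and read $s$ as peg $1$. Each of its first $L(m)-1$ moves changes at most one position, and becomes a legal Hanoi move or does nothing. The last move uses a rule with $s\in C$, so its pair is $P=\{1,j\}$ for some $j$. At that moment all disks but the largest lie outside $P$, and the largest can move to peg $j$. Hence $M\leq L(m)$.
\end{proof}

\subsection*{Theorem~\ref{thm:weak}}
\begin{proof}
\textbf{Lower bound.} Consider a protocol that satisfies Weak Validity and has error $\epsilon$. With the views of Example~\ref{ex:all}, put $a_p:=\pi(\cut_{p,0})$. The decision at $\cut_{p,0}$ depends only on the coins of $p$, so these decisions are independent for distinct processes. Choose $q$ with $a_q$ largest, and let $b\leq a_q$ be the geometric mean of the other $n-1$ numbers $a_p$. Let $\bar b\geq b$ be their arithmetic mean. The inequality of the means gives
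\begin{equation}\label{eq:means}
\prod_{p\neq q}a_p=b^{n-1},\qquad\prod_{p\neq q}(1-a_p)\leq(1-\bar b)^{n-1}\leq(1-b)^{n-1}.
\end{equation}
We show $\epsilon\geq g(a)$ in each of three cases. Loops are left implicit.

\emph{Case $b\leq a$.} Take the all-one scenario in which only the messages to $q$ in round $1$ are delivered. Here $q$ has view $\cut_{q,1}$, and each $p\neq q$ has view $\cut_{p,0}$. If $q$ decides $1$, then either all others do or there is disagreement. So $\pi(\cut_{q,1})\leq b^{n-1}+\epsilon$. By Example~\ref{ex:all}, a path of length $R-1$ joins $\cut_{q,1}$ to a perfect view. Lemma~\ref{lem:lip} yields $1\leq b^{n-1}+R\epsilon$, and hence $\epsilon\geq(1-a^{n-1})/R=g(a)$.

\emph{Case $a<b\leq\frac12$.} Take the all-one scenario in which no message is delivered. By~\eqref{eq:means}, the probability of agreement is at most
\[
a_qb^{n-1}+(1-a_q)(1-b)^{n-1}\leq b^n+(1-b)^n,
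\]
because $a_q\geq b$ and $b^{n-1}\leq(1-b)^{n-1}$. Hence $\epsilon\geq g(b)\geq g(a)$.

\emph{Case $b>\frac12$.} Give $q$ input $0$ and the others input $1$, and deliver no message. The view of $q$ also occurs when all inputs are $0$, so $q$ decides $0$. By~\eqref{eq:means},
\[
\epsilon\geq1-(1-b)^{n-1}\geq1-2^{1-n}=g(\tfrac12)\geq g(a).
\]

\medskip\noindent\textbf{Protocol.} Now let $\epsilon:=g(a)$. Before sending in round $1$, each process independently raises a \emph{flag} with probability $a$. In addition, $p_1$ independently draws $\kappa'\in[R]$, giving probability $\epsilon/(1-a)^n$ to each of $2,\dots,R$ and the remainder to $1$. This is possible because, by~\eqref{eq:root},
\[
(R-1)\epsilon=1-a^{n-1}-\epsilon\leq1-a^n-\epsilon=(1-a)^n.
\]
Define the key by $\kappa:=1$ if some flag is raised, and $\kappa:=\kappa'$ otherwise. Then
\[
\prob[\kappa=k]=\epsilon\quad(2\leq k\leq R),\qquad\prob[\kappa=1]=1-(R-1)\epsilon=\epsilon+a^{n-1}.
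\]
A process with view $v$ decides as follows.
\begin{itemize}
\item If $v$ contains an input $0$, it decides $0$.
\item Otherwise, if $\lambda(v)=0$, it decides $1$ exactly if its own flag is raised.
\item If $\lambda(v)\geq1$, it has heard of everybody and can compute $\kappa$. It decides $1$ exactly if $\lambda(v)\geq\kappa$.
\end{itemize}
If all inputs are $0$, everybody decides $0$. Perfect views have level at least $R\geq\kappa$ by Lemma~\ref{lem:depth}. So Weak Validity holds.

\medskip\noindent\textbf{Error.} The levels in a scenario are all infinite or differ by at most one. Four cases remain.
\begin{itemize}
\item Some input is $0$. All levels are $0$, and disagreement requires a flag at one of the at most $n-1$ processes with input $1$. This has probability at most
\[
1-(1-a)^{n-1}=1-(1-a)^n-a(1-a)^{n-1}\leq g(a),
\]
where we used $a\leq1-a$.
\item All inputs are $1$ and all levels are $0$. Every process follows its flag, and the probability of disagreement is $g(a)$.
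\item All inputs are $1$, and both levels $0$ and $1$ occur. If $\kappa>1$, no flag is raised and everybody decides $0$. Let $F$ be the event that all processes of level $0$ raise their flags. There are between $1$ and $n-1$ of them. So $\prob[F]\geq a^{n-1}$, and on $F$ we have $\kappa=1$ and everybody decides $1$. The probability of disagreement is at most $\prob[\kappa=1]-\prob[F]\leq\epsilon$.
\item All levels are at least $1$. Disagreement requires finite levels $j$ and $j+1$ with $\kappa=j+1\geq2$, which has probability at most $\epsilon$.
\end{itemize}

\medskip\noindent\textbf{Comparison with the classical bounds.} Since $a>0$, we have $g(a)<1/R$. By the binomial theorem, $g(a)\geq n(1-a)a^{n-1}\geq a^{n-1}$. The last inequality is strict unless $n=2$ and $a=\frac12$, and when it is strict,~\eqref{eq:root} gives $(R+1)g(a)>1$. For $n=2$, equation~\eqref{eq:root} reads $(1-a)(2Ra-1)=0$. So $a=1/(2R)$, which equals $\frac12$ only for $R=1$, and $g(a)=1/R-1/(2R^2)$.
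\end{proof}

\subsection*{Proposition~\ref{prop:weak}}
\begin{proof}
Let $Z_q\subseteq Z$ be the set of views that occur in a scenario with $I(q)=0$, and let $D_q\geq1$ be the distance from the set of perfect views to $Z_q$. The proof of parts (1) and (2) of Lemma~\ref{lem:depth}, with $i_q$ and $Z_q$ in place of $\phi$ and $Z$, shows that $D^+=\max_qD_q$.

For the upper bound, choose $q$ with $D_q=D^+$. The owner of a view outside $Z_q$ has heard of $q$. So the protocol in the proof of Theorem~\ref{thm:main} works with the key drawn by $q$ and with levels measured from $Z_q$. It has error at most $1/D^+$. Everybody decides $0$ when $I(q)=0$, and everybody decides $1$ in $w^*$.

For the lower bound, we may assume $D^+<\infty$. Fix $q$, and take a shortest path from the set of perfect views to $Z_q$. Let $p$ own its first view. Its last view lies in $Z_q$ and shares a scenario with a view outside $Z_q$. It thus occurs with both values of $I(q)$, so its owner has not heard of $q$.

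For any input assignment $I$, overwriting the inputs inside the views by those of $I$ maps adjacent views to adjacent views. If $I$ and $I'$ differ only at $q$, the two overwritten paths end in the same view. Hence $v_p((I,G^*))$ and $v_p((I',G^*))$ are at distance at most $2D^+$.

Now change the $n$ inputs from $1$ to $0$ one at a time, spending at most one further edge each time to switch to the required process $p$. This gives a path of length at most $n(2D^++1)\leq3nD^+$ from a perfect view to a view of a scenario with all inputs $0$. Weak Validity forces $\pi=1$ at one end and $\pi=0$ at the other, and Lemma~\ref{lem:lip} completes the proof.
\end{proof}

\end{document}
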